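\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\relu}{\operatorname{ReLU}}

\title{Single-Latent Approximation of Quasiconvex Functions:\\ Sharp Conditioning, Size, and Gradient Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone function of a convex function is quasiconvex, and de Finetti and Fenchel showed that the converse fails. We measure this failure exactly. Let a Lipschitz quasiconvex function of $d\ge2$ variables, with values in $[0,1]$, be approximated within $\eps$ by a maximum of $N$ branches $\varphi_i\circ g_i$, where $g_i$ is convex and $\varphi_i$ is nondecreasing. For fixed $N$, the worst-case value of the best condition number $\max_i\Lip(\varphi_i)\Lip(g_i)$ is
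\[
\exp\Bigl[\Bigl(\frac{d-1}{d+1}+o(1)\Bigr)\frac{\log(1/\eps)}{2N\eps}\Bigr].
\]
For each individual $C^1$ target without critical points on a polytope, we determine the exponential growth rate of the single-branch condition number. It is an explicit integral determined by the segments contained in the level sets. In network size, by contrast, one branch is enough: a one-hidden-layer input convex network followed by a monotone link needs $O(\eps^{-(d+1)/2})$ parameters. The number of affine probes needed is $\eps^{-d/2}$ up to a logarithm. Both orders are the square roots of the earlier bounds. Finally, single-branch networks approximate every Lipschitz quasiconvex function in $W^{1,p}$ for $p<\infty$, so the target needs no convex latent function for its gradient to be approximated.
\end{abstract}

\section{Introduction}

The simplest way to build a function with convex sublevel sets is to apply a nondecreasing link $\varphi$ to a convex latent function $g$. Such compositions are called convex transformable. De Finetti \cite{definetti} and Fenchel \cite{fenchel} showed that they do not exhaust the quasiconvex functions. A standard counterexample is $x_1/x_2$, whose level lines are straight but not parallel.

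Park and Kim \cite{parkkim} organize their approximation theory around this distinction. For regular convex transformable targets, they use a single-branch network $\varphi\circ g$ (IctNN) and obtain $W^{1,p}$ bounds. For general Lipschitz quasiconvex targets, they use a maximum of $O(\eps^{-d})$ branches (IqCNN) with $O(\eps^{-(d+1)})$ parameters and obtain an $L^\infty$ bound. They attribute gradient approximation to the presence of a convex latent function in the target.

Two questions follow. What is gained by using more than one latent function? And does gradient approximation require the target to have one? The first question is necessarily quantitative, since convex preferences can be approximated by preferences with concave utilities \cite{kannai74,mascolell}.

We show that the resource which separates the two architectures is the condition number $\Lip(\varphi)\Lip(g)$. With $N$ branches and error $\eps$, each branch has to resolve about $n=1/(2N\eps)$ sublevel sets. For fixed $N$, this forces a worst-case condition number of
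\[
(n!)^{\frac{d-1}{d+1}}\,e^{O(n)}.
\]
For a smooth target $f$ without critical points, the best single-branch condition number $\kappa_1(f,\eps)$ obeys
\[
\lim_{\eps\to0}2\eps\log\kappa_1(f,\eps)=\int\Phi(\rho_f(t))\,dt .
\]
Here $\rho_f(t)$ is the largest ratio of two values of $|\nabla f|$ on a segment in the level set $\{f=t\}$, and $\Phi$ is an elementary function that vanishes only at $1$. Thus the classical counterexample exhibits the only source of exponential growth for such targets. Table~\ref{tab:main} lists the other resources.

\begin{table}[t]
\centering
\caption{Approximation of Lipschitz quasiconvex functions within $\eps$. The first three orders in the last column are sharp up to a logarithmic factor; the first is sharp among networks of any fixed depth.}
\label{tab:main}
\small
\begin{tabular}{lll}
\toprule
Resource & Bound in \cite{parkkim} & This paper\\
\midrule
Parameters & $O(\eps^{-(d+1)})$ & $\eps^{-(d+1)/2}$, one branch\\
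Affine branches (probes) & $O(\eps^{-d})$ & $\eps^{-d/2}$\\
Polynomially conditioned branches & none & $\eps^{-1}$\\
Log condition number, $N$ fixed & none & $\sim\frac{d-1}{d+1}\frac{\log(1/\eps)}{2N\eps}$\\
$W^{1,p}$ approximation & none & every target, one branch\\
\bottomrule
\end{tabular}
\end{table}

The paper makes four contributions.
\begin{itemize}
\item We find the worst-case condition number for Lipschitz targets, including the leading constant in its logarithm. One fixed target attains this constant.
\item We find the exact exponential rate for each smooth target without critical points.
\item We determine the number of parameters and the number of affine probes up to logarithmic factors.
\item We prove $W^{1,p}$ universality of shallow single-branch networks, and show that accuracy in value automatically gives accuracy in gradient direction.
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:prelim} and~\ref{sec:arch} define the targets and the models, and Section~\ref{sec:main} states the results. Sections~\ref{sec:lip} and~\ref{sec:smooth} prove the two conditioning laws. Section~\ref{sec:size} treats size and probes, and Section~\ref{sec:grad} treats gradients.

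\section{Related Work}\label{sec:related}

\subsection{Convex Transformability}

Exact convex transformability is characterized in \cite{fenchel,kannai77,connell}, and Reny \cite{reny} treats the obstruction from non-parallel flat level sets. The approximation theorems of Kannai \cite{kannai74} and Mas-Colell \cite{mascolell} are qualitative. Interpolating nested convex sets by a convex function with rapidly increasing slopes is a classical device; see \cite{bdlm,boltepauwels} for modern versions. Our upper bounds use this device, together with Fenchel's observation that $e^{\lambda F}$ is convex for large $\lambda$ when $F$ has positively curved level sets and no critical points. To our knowledge, the optimal growth of the slopes has not been determined before. De Pascale and Pegon \cite{depascale} study the related problem of recovering a quasiconvex potential from its normal directions.

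\subsection{Convex and Quasiconvex Neural Architectures}

Input convex neural networks (ICNNs) were introduced in \cite{amos}, and limits on their efficiency are proved in \cite{bakaev,hundrieser}. Log-sum-exp networks \cite{calafiore} approximate convex functions by a monotone function of a shallow convex network, and we use this idea in Section~\ref{sec:grad}. The IctNN and IqCNN architectures, and the bounds that we improve, are due to Park and Kim \cite{parkkim}. Least squares estimation of quasiconvex functions is studied in \cite{mukherjee}.

\subsection{Tools from Convex Geometry}

We use Dudley's polytope approximation theorem \cite{dudley}, and our hard instances adapt the perturbations of a sphere used there for entropy lower bounds. The trade-off between primal and dual caps through the Mahler volume is an idea of Arya, da Fonseca and Mount \cite{arya}. For convex functions, Delalande and M\'erigot \cite{delalande} control gradients by values through integration over lines. Theorem~\ref{thm:dir} is a quasiconvex counterpart.

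\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Let $d\ge2$, and let $K\subset\R^d$ be compact and convex with nonempty interior. We write $B$ for the closed unit ball, $K_\delta=K+\delta B$ for a fixed $\delta>0$, and $h_S(u)=\max_{x\in S}u\cdot x$. Where $\nabla f\ne0$, we put $\nu_f=\nabla f/|\nabla f|$. Set
\[
\alpha=\frac{d-1}{d+1}.
\]
Positive constants $c,C$ may change from line to line. They depend on $d,K,\delta,L$, and also on the target in statements about a single target. They never depend on $N$ or $\eps$.

\subsection{Quasiconvex function classes}

\begin{definition}
A function is \emph{quasiconvex} if its sublevel sets are convex. The class $\Q(L)$ consists of the $L$-Lipschitz quasiconvex functions on $K$. The class $\Q_\delta(L)$ consists of the restrictions to $K$ of $L$-Lipschitz quasiconvex functions $K_\delta\to[0,1]$.
\end{definition}

Worst-case lower bounds assume $L\ge L_0:=18/r_K$, where $r_K$ is the inradius of $K$. In their proofs we translate and rescale so that $3B\subset K$ and $L\ge6$. Upper bounds hold for every $L$.

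\section{Single-branch and multi-branch architectures}\label{sec:arch}

\begin{definition}[Branches and condition number]
A \emph{branch} is a pair $(\varphi,g)$ of Lipschitz functions, with $g:K\to\R$ convex and $\varphi:\R\to\R$ nondecreasing. Define
\[
\kappa_N(f,\eps)=\inf\Bigl\{\max_{i\le N}\Lip(\varphi_i)\Lip(g_i):\ \bigl\|f-\max_{i\le N}\varphi_i\circ g_i\bigr\|_{L^\infty(K)}\le\eps\Bigr\}.
\]
A branch is \emph{active} at $x$ if it attains the maximum there.
\end{definition}

\begin{definition}[Networks]
An \emph{IqCNN} is a finite maximum of branches in which $g_i$ is a ReLU ICNN and $\varphi_i$ is piecewise linear. An \emph{IctNN} has one branch. It is \emph{shallow} if
\[
g(x)=b_0+\sum_k\lambda_k\relu(a_k\cdot x+b_k),\qquad\lambda_k\ge0.
\]
An \emph{affine probe} is a branch with $g(x)=u\cdot x$ and $|u|=1$.
\end{definition}

\begin{remark}\label{rem:weights}
The product $\Lip(\varphi)\Lip(g)$ is unchanged when the latent variable is rescaled. In the class $\mathcal F^{\rm ct}(M)$ of \cite{parkkim}, it is at most $M\sup_K|x|$. For a network of fixed depth, it is polynomial in the number and the magnitude of the weights. Lower bounds on $\kappa_N$ therefore apply to these quantities.
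\end{remark}

\begin{lemma}[Active branches]\label{lem:active}
Suppose that a maximum of branches is within $\eps$ of $f$ on $K$, and that $(\varphi,g)$ is active at $x$. If $y\in K$ and $f(y)<f(x)-2\eps$, then
\[
g(x)-g(y)\ge\frac{f(x)-f(y)-2\eps}{\Lip(\varphi)}>0.
\]
\end{lemma}

\begin{proof}
We have $\varphi(g(x))\ge f(x)-\eps$ and $\varphi(g(y))\le f(y)+\eps$.
\end{proof}

\section{Summary of main results}\label{sec:main}

\subsection{Conditioning}

\begin{theorem}[Lipschitz targets]\label{thm:lip}
Let $L\ge L_0$ and $n=1/(2N\eps)\ge4$. Then
\[
\alpha n\log n-Cn\log(2N)\le\sup_{f\in\Q_\delta(L)}\log\kappa_N(f,\eps)\le\alpha n\log n+Cn.
\]
Moreover, there is $f_*\in\Q_\delta(L)$ such that, for every fixed $N$,
\[
\lim_{\eps\to0}\frac{2N\eps\,\log\kappa_N(f_*,\eps)}{\log(1/\eps)}=\frac{d-1}{d+1}.
\]
\end{theorem}

For $\rho>1$, define
\[
\Phi(\rho)=z-1-\log z,\qquad z=\frac{\log\rho}{\rho-1},
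\]
and put $\Phi(1)=0$. This function is continuous and increasing, and $e^\Phi$ is Specht's ratio \cite{specht}.

\begin{theorem}[Smooth targets]\label{thm:smooth}
Let $K$ be a polytope. Let $f$ be $C^1$ and quasiconvex, with $\nabla f\ne0$, on an open convex neighborhood of $K$. For $t\in f(K)$, set
\[
\rho_f(t)=\max\Bigl\{\frac{|\nabla f(x)|}{|\nabla f(y)|}:\ [x,y]\subset K\cap\{f=t\}\Bigr\},
\]
where $x=y$ is allowed. Then
\[
\lim_{\eps\to0}2\eps\log\kappa_1(f,\eps)=\int_{f(K)}\Phi(\rho_f(t))\,dt.
\]
\end{theorem}

In particular, the growth is exponential exactly when, for a set of levels of positive measure, $|\nabla f|$ is nonconstant on some segment in the level set. The next bound remains useful when $N$ grows quickly.

\begin{proposition}[Many branches]\label{prop:many}
If $K\subset\{x_2>0\}$ and $f(x)=x_1/x_2$, then $\kappa_N(f,\eps)\ge c\,e^{c/(N\eps)}$ whenever $N\eps\le c$.
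\end{proposition}

Hence a condition number polynomial in $1/\eps$ requires at least order $\eps^{-1}/\log(1/\eps)$ branches, even for this rational target. By Theorem~\ref{thm:lip}, $O(\eps^{-1})$ branches give a bounded condition number on all of $\Q_\delta(L)$.

\subsection{Approximation guarantees}

The next two theorems hold for all sufficiently small $\eps$.

\begin{theorem}[Size]\label{thm:size}
Every $f\in\Q(L)$ is uniformly within $\eps$ of a shallow IctNN with at most $C\eps^{-(d+1)/2}$ parameters. Conversely, let $L\ge L_0$ and $\ell\ge1$. For some $f\in\Q(L)$, every IqCNN of depth at most $\ell$ that is uniformly within $\eps$ of $f$ has at least $c\,\eps^{-(d+1)/2}/(\ell\log(1/\eps))$ parameters.
\end{theorem}

\begin{theorem}[Affine probes]\label{thm:probe}
Every $f\in\Q(L)$ is uniformly within $\eps$ of a maximum of at most $C\eps^{-d/2}\log(1/\eps)$ affine probes with piecewise linear links. If $L\ge L_0$, some $f\in\Q(L)$ requires at least $c\,\eps^{-d/2}$ affine probes.
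\end{theorem}

\begin{theorem}[Gradients]\label{thm:grad}
For every $f\in\Q(L)$, $1\le p<\infty$ and $\eps>0$, there is a shallow IctNN $F$ with
\[
\|f-F\|_{L^\infty(K)}+\|\nabla f-\nabla F\|_{L^p(K)}\le\eps.
\]
\end{theorem}

\begin{theorem}[Gradient directions]\label{thm:dir}
Let $f$ and $G$ be Lipschitz and quasiconvex on $K$. If $\|f-\varphi\circ G\|_{L^\infty(K)}\le\eps$ for some nondecreasing $\varphi$, then
\[
\int_{K\cap\{\nabla G\ne0\}}|\nabla f|\,|\nu_f-\nu_G|^2\,dx\le8\eps\,\mathcal H^{d-1}(\partial K).
\]
\end{theorem}

\section{Conditioning for Lipschitz quasiconvex functions}\label{sec:lip}

Each time a branch passes from one sublevel set to the next, its slope grows by the ratio of the widest gap to the narrowest gap between them. The exponent $\alpha$ comes from a limit on how many gaps can be wide.

\subsection{Preliminary bounds}

\begin{lemma}[Chains of convex sets]\label{lem:chain}
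Let $S_1\subset\dots\subset S_J\subset K_\delta$ be nonempty, compact and convex. Put $\Delta_j=\max_{|u|=1}(h_{S_{j+1}}(u)-h_{S_j}(u))$. Then $\sum_j\Delta_j^{(d+1)/2}\le C$.
\end{lemma}

\begin{proof}
Let $D=\operatorname{diam}K_\delta$. Choose $u$ attaining $\Delta_j$, and $y\in S_{j+1}$ with $u\cdot y=h_{S_{j+1}}(u)$. The set $(S_{j+1}+DB)\setminus(S_j+DB)$ contains a cap of height $\Delta_j\le D$ of the ball $y+DB$. Its volume is therefore at least $c\Delta_j^{(d+1)/2}$. These sets are disjoint and lie in $K_\delta+DB$.
\end{proof}

The hard instances use two standard facts. First, there is $c_0>0$ such that $R+\psi$ is the radial function of a convex body whenever $1\le R\le3$ and $\|\psi\|_{C^2(\Sph)}\le c_0$. Second, packing $J$ caps into the sphere gives points $u_1,\dots,u_J$ and smooth \emph{bumps} $b_j:\Sph\to[0,1]$ with disjoint supports, such that
\begin{equation}\label{eq:bump}
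b_j(u_j)=1,\qquad\|b_j\|_{C^2}\le CJ^{2/(d-1)}.
\end{equation}

\begin{lemma}[Radial families]\label{lem:radial}
For $0\le t\le1$, let $S_t$ be a convex body with radial function $r_t:\Sph\to[1,3]$. Suppose that $r_t$ is right-continuous in $t$ and that $r_{t+s}\ge r_t+s/2$ for $s\ge0$. Then $f(x)=\min(\{t:x\in S_t\}\cup\{1\})$ is quasiconvex and $6$-Lipschitz on $\R^d$.
\end{lemma}

\begin{proof}
For $0\le t<1$ we have $\{f\le t\}=S_t$. Also $S_{t+s}\supset(1+s/6)S_t\supset S_t+(s/6)B$.
\end{proof}

\subsection{Upper bound}

\begin{proposition}\label{prop:upper}
If $f\in\Q_\delta(L)$ and $n=1/(2N\eps)\ge1$, then $\kappa_N(f,\eps)\le(Cn^\alpha)^n$.
\end{proposition}

\begin{proof}
Put $\Lambda=\max\{L,1/\delta\}$ and $m=\min_Kf$. Distribute the thresholds $2\eps k\in[m,1]$, $k\in\mathbb Z$, among the branches according to $k$ modulo $N$. A branch without thresholds is the constant $m$. Any other branch has thresholds $t_1<\dots<t_J$ with spacing $1/n$, so $J-1\le n$.

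For such a branch, let $S_j=\{y\in K_\delta:f(y)\le t_j\}$, let $\Delta_j$ be as in Lemma~\ref{lem:chain}, and let
\[
d_j(x)=\max_{|u|=1}\bigl(u\cdot x-h_{S_j}(u)\bigr).
\]
This signed distance is convex, $1$-Lipschitz and positive outside $S_j$. It satisfies $d_j\le d_{j+1}+\Delta_j$. If $x\in K\cap S_j$, then $S_j$ contains the ball of radius $(t_j-f(x))/\Lambda$ about $x$, so
\begin{equation}\label{eq:inside}
d_j(x)\le-(t_j-f(x))/\Lambda.
\end{equation}
Starting from $s_1=1$ and $\beta_1=0$, define
\[
\beta_{j+1}=\beta_j+s_j\Delta_j,\qquad s_{j+1}=s_j(1+\Lambda n\Delta_j),\qquad g=\max_j(\beta_j+s_jd_j).
\]
We claim that
\begin{equation}\label{eq:gbound}
g(x)\le\beta_k-(t_k-f(x))/\Lambda\qquad\text{for }x\in K\cap S_k.
\end{equation}
For $j\le k$, since $d_k(x)\le0$ and the slopes increase,
\[
\beta_j+s_jd_j(x)\le\beta_j+s_j(\Delta_j+\dots+\Delta_{k-1})+s_jd_k(x)\le\beta_k+d_k(x),
\]
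and \eqref{eq:inside} applies. For $j>k$, the recursion gives $\beta_j-\beta_k\le(j-k)s_j/(\Lambda n)$, while \eqref{eq:inside} gives
\[
s_jd_j(x)\le-\frac{(j-k)s_j}{\Lambda n}-\frac{t_k-f(x)}{\Lambda}.
\]
This proves \eqref{eq:gbound}.

Now set
\[
\varphi(s)=\min_{y\in K}\bigl(f(y)+\Lambda(s-g(y))_+\bigr).
\]
This link is nondecreasing and $\Lambda$-Lipschitz, and $m\le\varphi\circ g\le f$ on $K$. By \eqref{eq:gbound}, $\varphi(\beta_k)\ge t_k$. If $f(x)>t_k$, then $g(x)\ge\beta_k$, and hence $\varphi(g(x))\ge t_k$. The maximum of all branches therefore lies between $f-2\eps$ and $f$. Adding $\eps$ to each link gives error at most $\eps$.

By Lemma~\ref{lem:chain} and H\"older's inequality, $\sum_j\Delta_j\le Cn^{1-2/(d+1)}=Cn^\alpha$. The arithmetic--geometric mean inequality now yields
\[
\Lip(\varphi)\Lip(g)\le\Lambda\prod_{j<J}(1+\Lambda n\Delta_j)\le\Lambda\Bigl(1+\Lambda\sum_j\Delta_j\Bigr)^n\le(Cn^\alpha)^n.\qedhere
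\]
\end{proof}

\subsection{Lower bound}

Fix an integer $M\ge3$, and set $J=\lceil M^\alpha\rceil$ and $H=c_1J/M$, where $c_1\le1/2$ is a small constant. Take $J$ bumps as in \eqref{eq:bump}, and read the indices of the $u_j$ modulo $J$. For $0\le k\le M$ and $0\le t\le1$, put
\begin{equation}\label{eq:psi}
\psi_k=H\Bigl(\lfloor k/J\rfloor+\sum_{1\le j\le(k\bmod J)}b_j\Bigr),\qquad r_t=1+t+\psi_{\lfloor Mt\rfloor}.
\end{equation}
The increment $\psi_k-\psi_{k-1}$ is nonnegative. It equals $H$ at $u_k$ and vanishes at the other centers. Moreover, $\psi_k\le2c_1$ and $HJ^{2/(d-1)}=c_1J^{1/\alpha}/M\le8c_1$. For small $c_1$, Lemma~\ref{lem:radial} therefore gives a function $f_M\in\Q_\delta(6)$.

\begin{proposition}\label{prop:lower}
If $2\eps<1/M$ and $q\ge1$ is an integer with $q<(M-1)/N$, then
\[
\kappa_N(f_M,\eps)\ge\frac1{3M}\Bigl(\frac{Hq}{3}\Bigr)^q.
\]
\end{proposition}

\begin{proof}
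For $2\le k\le M$, let
\[
x_k=\bigl(1+k/M+\psi_{k-1}(u_k)\bigr)u_k,\qquad y_k=x_k+Hu_k.
\]
Then $f_M(x_k)=f_M(y_k)=k/M$. In any $N$-branch approximation, some branch $(\varphi,g)$ is active at $q+1$ of the points $x_k$. Let $\sigma_k\le\Lip(g)$ be the left derivative of $s\mapsto g(su_k)$ at $s=|x_k|$. At each active point, Lemma~\ref{lem:active} with $y=0$ gives $\sigma_k\ge1/(3M\Lip\varphi)$.

Let $k<l$ be active indices, and put $z=r_{(k-1)/M}(u_l)\,u_l$. Then $f_M(z)\le(k-1)/M$. Lemma~\ref{lem:active} gives $g(z)<g(x_k)$ and $g(y_k)<g(x_l)$. By convexity,
\[
\sigma_l|x_l-z|\ge g(x_l)-g(z)>g(y_k)-g(x_k)\ge H\sigma_k.
\]
At most $(l-k)/J$ of the indices $k,\dots,l-1$ are congruent to $l$ modulo $J$. Hence
\[
|x_l-z|\le\frac{l-k+1}{M}+\frac{H(l-k)}{J}\le\frac{3(l-k)}M.
\]
Thus $\sigma_l/\sigma_k\ge HM/(3(l-k))$. Multiply over $q$ consecutive pairs of active indices. Their differences sum to at most $M$, so their product is at most $(M/q)^q$.
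\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, take $M=\lceil Nn\rceil-1$ and $q=\lceil n\rceil-3\ge n/4$. Then $Hq\ge c\,n^\alpha N^{\alpha-1}$, and Proposition~\ref{prop:lower} gives the claim.

To construct $f_*$, we place different scales in different caps. Let $M_i=\lceil e^{\sqrt i}\rceil$ and $J_i=\lceil M_i^\alpha\rceil$ for $i\ge1$. Choose disjoint caps of radii comparable to $i^{-2}$. In the $i$-th cap, choose a cutoff $0\le\zeta_i\le1$ that equals $1$ on the concentric cap of half the radius, and place $J_i$ bumps in this smaller cap. The $C^2$ norms can be taken at most $Ci^4$ for $\zeta_i$, and at most $Ci^4J_i^{2/(d-1)}$ for the bumps.

Define $\psi^{(i)}_k$ as in \eqref{eq:psi}, with $\lfloor k/J_i\rfloor\zeta_i$ in place of $\lfloor k/J\rfloor$ and with height $H_i=c_1i^{-6}J_i/M_i$. Then $\|\psi_k^{(i)}\|_{C^2}\le Cc_1i^{-2}$. For small $c_1$, Lemma~\ref{lem:radial} applies to
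\[
r_t=1+t+\sum_i\psi^{(i)}_{\lfloor M_it\rfloor}
\]
and defines $f_*$. The proof of Proposition~\ref{prop:lower} uses only the rays through the bump centers, so it applies to $f_*$ at each scale.

Given $\eps$, take the largest $i$ with $M_i<1/(2\eps)$, and the largest admissible $q$. For fixed $N$,
\[
M_i\sim\frac1{2\eps},\qquad q\sim\frac1{2N\eps},\qquad H_iq=\eps^{-\alpha+o(1)}.
\]
This gives the lower limit, and Proposition~\ref{prop:upper} gives the upper limit.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:many}}

Fix the coordinates $x_3,\dots,x_d$, an interval $I$, and numbers $0<y_0<y_1$ such that the trapezoid of points $P(t,y)=(ty,y)$, with $t\in I$ and $y_0\le y\le y_1$, lies in $K$. We work in this trapezoid, where $f(P(t,y))=t$. Put $\rho=y_1/y_0$ and $\bar y=(y_0+y_1)/2$.

Consider levels in the middle half of $I$ with spacing $T\eps$, where $T$ is a large constant. Some branch $(\varphi,g)$ is active at $P(t,\bar y)$ for at least $c/(N\eps)$ of these levels. For such $t$, write $G(t)=g(P(t,\bar y))$.

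By Lemma~\ref{lem:active}, $g<G(t)$ at levels up to $t-3\eps$. The reflection in $P(t,\bar y)$ of a point of level $t+3\rho\eps$ has level in $[t-3\rho^2\eps,t-3\eps]$. By convexity, $g>G(t)$ at level $t+3\rho\eps$.

Let $t_-<t<t_+$ be consecutive active levels. The segment from $P(t_--3\eps,y_0)$ to $P(t_+-3\eps,y_1)$ meets the level $t+3\rho\eps$ at a point with weights $1-\theta$ and $\theta$. Hence $G(t)<(1-\theta)G(t_-)+\theta G(t_+)$, and for large $T$,
\[
\frac{G(t_+)-G(t)}{G(t)-G(t_-)}>\frac{1-\theta}{\theta}
=\rho\,\frac{t_+-t-3(\rho+1)\eps}{t-t_-+3(\rho+1)\eps}\ge\sqrt\rho\,\frac{t_+-t}{t-t_-}.
\]
Successive difference quotients of $G$ thus grow by a factor of at least $\sqrt\rho$. The first is at least $1/(2\Lip\varphi)$, and the last is at most $\bar y\Lip(g)$. \qed

\section{Conditioning for smooth quasiconvex functions}\label{sec:smooth}

This section proves Theorem~\ref{thm:smooth}. Write $f(K)=[a,b]$ and $\nu=\nu_f$. By compactness, $\rho_f$ is bounded and upper semicontinuous.

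\subsection{Preliminary bounds}

On the open neighborhood of $K$, quasiconvexity gives
\begin{equation}\label{eq:pseudo}
\begin{aligned}
f(y)\le f(x)&\ \Longrightarrow\ \nu(x)\cdot(y-x)\le0,\\
f(y)<f(x)&\ \Longrightarrow\ \nu(x)\cdot(y-x)<0.
\end{aligned}
\end{equation}
The second implication follows from the first by perturbing $y$. In particular, the part of $\{f\le f(x)\}$ in the tangent hyperplane at $x$ is a convex set on which $f$ and $\nu$ are constant.

Uniformly on compact sets, as $s=f(y)-f(x)\to0$, we also have
\begin{equation}\label{eq:height}
\nu(x)\cdot(y-x)\le(1+o(1))\frac{s}{|\nabla f(y)|}.
\end{equation}
Indeed, if $s>0$, moving $y$ by $(1+o(1))s/|\nabla f(y)|$ along $-\nu(y)$ reaches $\{f\le f(x)\}$. If $s<0$, moving $y$ by $(1-o(1))|s|/|\nabla f(y)|$ along $\nu(x)$ stays in that set. In both cases, apply \eqref{eq:pseudo} to the new point.

\begin{lemma}\label{lem:specht}
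For $\rho>1$ there is $\mu>0$ such that
\[
e^E\ge e^{-\Phi(\rho)}+\mu wE\qquad\text{for all }E\in\R,\ w\in[1,\rho].
\]
There are also $A_0,A_1>0$ and $\theta\in(0,1)$ with
\[
\theta\rho A_1=(1-\theta)A_0,\qquad(1-\theta)e^{-A_0}+\theta e^{A_1}=e^{-\Phi(\rho)}.
\]
\end{lemma}

\begin{proof}
Let $z=\log\rho/(\rho-1)$, so that $z<1<\rho z$, and let $\mu=e^{1-\rho z}$. Apply $e^E\ge y(1-\log y)+yE$ with $y=\mu w$. The concave function $y(1-\log y)$ equals $ze^{1-z}=e^{-\Phi(\rho)}$ at both $y=\mu$ and $y=\mu\rho=e^{1-z}$. This proves the inequality. Equality holds at $(w,E)=(1,-A_0)$ and $(\rho,A_1)$, where $A_0=\rho z-1$ and $A_1=1-z$. Average these two equalities with the stated weights.
\end{proof}

\subsection{Upper bound}

Take $\delta$ small, and define $\rho_\delta$ on $f(K_\delta)=[a_\delta,b_\delta]$ using segments in $K_\delta$. Let $\omega:\R\to\R$ be continuous, lie between two positive constants, and exceed $\Phi(\rho_\delta)$ on this interval. Set
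\[
\chi(t)=\exp\Bigl(\frac1{2\eps}\int_{a_\delta}^t\omega\Bigr).
\]
We claim that, for small $\eps$, every convex combination $x=\sum_{i=0}^d\theta_iy_i$ in $K_\delta$ satisfies
\begin{equation}\label{eq:jensen}
\sum_i\theta_i\chi(f(y_i))\ge\chi(f(x)-2\eps).
\end{equation}

Suppose that this fails along a sequence $\eps\to0$. Passing to a subsequence, assume that $x\to\bar x$ and $y_i\to\bar y_i$. Put
\[
\bar t=f(\bar x),\qquad E_i=\log\frac{\chi(f(y_i))}{\chi(f(x))},\qquad\xi_i=\nu(x)\cdot(y_i-x).
\]
Then $\sum\theta_i\xi_i=0$ and $\sum\theta_ie^{E_i}\le e^{-\omega(\bar t)}+o(1)$. By \eqref{eq:pseudo}, each index is of one of three types.
\begin{enumerate}
\item[(i)] $f(\bar y_i)>\bar t$. Then $E_i\ge c/\eps$, so $\theta_i=o(\eps)$.
\item[(ii)] $f(\bar y_i)\le\bar t$ and $\lim\xi_i<0$.
\item[(iii)] $f(\bar y_i)=\bar t$ and $\lim\xi_i=0$. Then \eqref{eq:height} gives $\xi_i\le2\eps w_iE_i/\omega(\bar t)$, with $w_i\to1/|\nabla f(\bar y_i)|$.
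\end{enumerate}
Since $\theta_iE_i\le\theta_ie^{E_i}\le1$, the positive terms of $\sum\theta_i\xi_i$ are $O(\eps)$. Hence the weights of type (ii) tend to zero. Summing only over type (iii), we obtain
\[
\sum\theta_i\to1,\qquad\sum\theta_iw_iE_i\ge-o(1).
\]
The limits $\bar y_i$ of type (iii) lie in a convex subset of $\{f=\bar t\}$. The ratios of the $w_i$ are thus at most $\rho_\delta(\bar t)+o(1)$. Apply Lemma~\ref{lem:specht} with $w=w_i/\min_jw_j$ and any $\rho>\rho_\delta(\bar t)$. It gives $\liminf\sum\theta_ie^{E_i}\ge e^{-\Phi(\rho)}$, which contradicts the choice of $\omega$ when $\rho$ is close to $\rho_\delta(\bar t)$.

Let $g$ be the convex envelope of $\chi\circ f$ on $K_\delta$. By \eqref{eq:jensen} and Carath\'eodory's theorem,
\[
\chi(f-2\eps)\le g\le\chi(f).
\]
Take $\varphi=\chi^{-1}+\eps$ on $[\chi(a_\delta-2\eps),\infty)$, extended by a constant. Then $|f-\varphi\circ g|\le\eps$, $\Lip(\varphi)=O(\eps)$, and $\Lip(g|_K)\le\chi(b_\delta)/\delta$. Therefore
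\[
\limsup_{\eps\to0}2\eps\log\kappa_1(f,\eps)\le\int_{a_\delta}^{b_\delta}\omega.
\]
By upper semicontinuity, we may let $\omega$ decrease to $\Phi(\rho_\delta)$. As $\delta\downarrow0$, compactness gives $\rho_\delta\downarrow\rho_f$ on $[a,b]$, and dominated convergence proves the upper bound.

\subsection{Lower bound}

Fix a sequence $\eps\to0$ and branches $(\varphi,g)$ with $|f-\varphi\circ g|\le\eps$ on $K$. Now put
\[
\chi(t)=\max\{g(y):y\in K,\ f(y)\le t\}.
\]
Then $g\le\chi\circ f$. By Lemma~\ref{lem:active}, $\chi(t)<g(x)$ whenever $a\le t<f(x)-2\eps$.

\smallskip\noindent\emph{Step 1: a monotone slope.}
Join a minimizer of $f$ on $K$ to a maximizer by a segment. By \eqref{eq:pseudo}, $f$ has positive derivative along it wherever $f>a$. For $a<t<b$, let $z(t)$ be its point of level $t$, and let $\sigma(t)$ be the right derivative of $g$ along the segment at $z(t)$.

The function $\sigma$ is nondecreasing and at most $\Lip(g)$. Fix $[a',b']\subset(a,b)$. Lemma~\ref{lem:active} gives $\sigma(a')\ge c/\Lip(\varphi)$ for small $\eps$. Since $g(z(t))\le\chi(t)\le g(z(t+3\eps))$, for $t\in[a',b']$, fixed $T>0$ and small $\eps$ we have
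\begin{equation}\label{eq:slope}
\begin{aligned}
\chi(t+4\eps)-\chi(t)&\ge c\,\eps\,\sigma(t),\\
\chi(t+T\eps)-\chi(t)&\le C(T+3)\,\eps\,\sigma(t+(T+3)\eps).
\end{aligned}
\end{equation}

\smallskip\noindent\emph{Step 2: tilted chords.}
For rational $\theta\in(0,1)$ and rational $A_0,A_1,\eps_0>0$, let $Z(\theta,A_0,A_1,\eps_0)$ be the set of levels $t$ with the following property. For every $\eps<\eps_0$ there are $y_0,y_1\in K$ with
\[
f(y_0)\le t-A_0\eps,\qquad f(y_1)\le t+A_1\eps,\qquad f((1-\theta)y_0+\theta y_1)\ge t.
\]
Call $t$ exceptional if $\nu(x)$ is an outer normal of $K$ at some $x\in K$ of level $t$. By \eqref{eq:pseudo}, $t$ is then the minimum of $f$ on a face of $K$. So there are finitely many exceptional levels.

Let $t\in(a,b)$ be nonexceptional, and suppose that $\theta\rho_f(t)A_1>(1-\theta)A_0$. We show that $t\in Z(\theta,A_0,A_1,\eps_0)$ for some $\eps_0$. Choose a segment $[x_0,x_1]$ of level $t$ with $|\nabla f(x_0)|=\rho_f(t)|\nabla f(x_1)|$, and let $\nu$ be its common normal. Choose $A_0'>A_0$ and $0<A_1'<A_1$ with $\theta\rho_f(t)A_1'\ge(1-\theta)A_0'$. The set $K$ has points strictly on both sides of the tangent hyperplane. Hence there are vectors $v_0,v_1$, with $y_i=x_i+\eps v_i\in K$ for small $\eps$, such that
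\[
\nabla f(x_0)\cdot v_0=-A_0',\qquad\nabla f(x_1)\cdot v_1=A_1'.
\]
The first two required inequalities follow from differentiability. The third follows from \eqref{eq:pseudo}, since $\nu\cdot((1-\theta)v_0+\theta v_1)\ge0$.

\smallskip\noindent\emph{Step 3: local growth.}
By Lebesgue's density theorem, almost every $t$ is a point of outer density of each of the countably many sets $Z$ that contain it. Fix such a nonexceptional $t\in[a',b']$ with $\rho_f(t)>1$, and fix $0<\lambda<\Phi(\rho_f(t))/2$. Rescaling and perturbing the parameters in Lemma~\ref{lem:specht}, we find rational $\theta,A_0,A_1$ as in Step 2, and $\eta>0$, such that
\[
q:=e^{(2+\eta)\lambda}\bigl((1-\theta)e^{-\lambda A_0}+\theta e^{\lambda A_1}\bigr)<1.
\]
Fix $T\ge4$. For small $\eps$ and every $u\in[t,t+T\eps]$, the interval $(u+2\eps,u+(2+\eta)\eps)$ meets the corresponding set $Z$. Convexity of $g$ on the resulting chord gives
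\[
\chi(u)\le(1-\theta)\,\chi\bigl(u+(2+\eta-A_0)\eps\bigr)+\theta\,\chi(u+A\eps),\qquad A:=2+\eta+A_1.
\]
Let $Y(u)=(\chi(u)-\chi(t))_+e^{-\lambda(u-t)/\eps}$, which vanishes for $u\le t$. On $[t,t+T\eps]$, the last inequality bounds $Y$ by $q$ times its supremum over $[t,t+(T+A)\eps]$. Since $q<1$, this supremum equals the supremum over $[t+T\eps,t+(T+A)\eps]$. Evaluating $Y$ at $t+4\eps$, we obtain
\[
\chi(t+(T+A)\eps)-\chi(t)\ge e^{\lambda(T-4)}\bigl(\chi(t+4\eps)-\chi(t)\bigr).
\]
Combine this with \eqref{eq:slope} and let $\lambda$ increase. For almost every $t\in[a',b']$,
\[
\liminf_{T\to\infty}\ \liminf_{\eps\to0}\ \frac1T\log\frac{\sigma(t+T\eps)}{\sigma(t)}\ge\frac12\Phi(\rho_f(t)).
\]
When $\rho_f(t)=1$, this holds because $\sigma$ is nondecreasing.

\smallskip\noindent\emph{Step 4: integration.}
By monotonicity of $\sigma$,
\[
\int_{a'}^{b'}\frac1T\log\frac{\sigma(t+T\eps)}{\sigma(t)}\,dt\le\eps\log\frac{\sigma(b'+T\eps)}{\sigma(a')}\le\eps\log\bigl(C\Lip(\varphi)\Lip(g)\bigr).
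\]
The integrand is nonnegative. Apply Fatou's lemma in $\eps$ and then in $T$, and let $[a',b']$ increase to $[a,b]$. This proves the lower bound and completes the proof of Theorem~\ref{thm:smooth}. \qed

\begin{remark}
For $f=x_1/x_2$ on the trapezoid $\{1\le x_2\le\rho,\ 0\le x_1\le x_2\}$, we have $\rho_f\equiv\rho$. Hence $\log\kappa_1(f,\eps)\sim\Phi(\rho)/(2\eps)$.
\end{remark}

\section{IctNN and finite-probe approximation}\label{sec:size}

\subsection{Proof of Theorem~\ref{thm:size}}

\emph{Upper bound.}
Dudley's theorem \cite{dudley} states that, for nonempty compact convex $S\subset K$ and $0<a<1$, there is a polytope $P$ with at most $Ca^{-(d-1)/2}$ facets and $S\subset P\subset S+aB$.

We may assume that $\max f-\min f\ge\eps$. Take equally spaced levels $\min f=t_0<\dots<t_J=\max f$, with spacing in $[\eps/4,\eps/2]$, and put $S_j=\{f\le t_j\}$. Let $P_j$ be Dudley's polytope for $S_j$ with $a=\eps/(8L)$. For $j<J$, let $G_j(x)$ be the sum of $\relu(u\cdot x-h_{P_j}(u))$ over the facet normals $u$ of $P_j$. Then $G_j$ vanishes on $S_j$ and is positive on the compact set $\{f\ge t_{j+1}\}$.

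Put $G=\sum_j\lambda_jG_j$ and $\beta_j=\max_{S_j}G$. The number $\beta_j$ depends only on $\lambda_0,\dots,\lambda_{j-1}$. We may therefore choose $\lambda_j>0$ successively so that $G>\beta_j$ on $\{f\ge t_{j+1}\}$. Then $0=\beta_0<\dots<\beta_J$.

Let $\varphi$ interpolate $\varphi(\beta_j)=t_j$ linearly. If $t_j\le f(x)\le t_{j+1}$, then $t_{\max(j-1,0)}\le\varphi(G(x))\le t_{j+1}$, so the error is at most $\eps$. The network has $O(J\eps^{-(d-1)/2})=O(\eps^{-(d+1)/2})$ parameters.

\smallskip\noindent\emph{Lower bound.}
Put $H=3\eps$, and take $J=\lfloor c\,\eps^{-(d-1)/2}\rfloor$ bumps. For bits $\omega_{kj}\in\{0,1\}$, with $1\le k\le1/(6H)$, Lemma~\ref{lem:radial} applies to
\[
r_t=1+t+\sum_{k,j}\omega_{kj}\bigl(H-|t-4kH|/2\bigr)_+\,b_j.
\]
At the point $(1+4kH+H)u_j$, the resulting function equals $4kH+(1-\omega_{kj})H$. Thresholding an $\eps$-approximation there recovers $\omega_{kj}$. So the approximating networks shatter $P\ge c\,\eps^{-(d+1)/2}$ pairs $(x,t)$.

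Suppose that they have depth at most $\ell$ and at most $m$ parameters. The condition $\max_i\varphi_i(g_i(x))>t$ is equivalent to $\sum_i\relu(\varphi_i(g_i(x))-t)>0$. The left side is a ReLU network with $O(m)$ weights and depth $O(\ell)$. Each such architecture has VC dimension at most $V=C\ell m\log m$ \cite{bartlett}, and there are at most $m^{Cm}$ architectures. By Sauer's lemma, either $P\le V$ or $2^P\le m^{Cm}(eP/V)^V$. In both cases $P\le CV$, which gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:probe}}

\emph{Upper bound.}
Let $t_j=\min f+j\eps/2$ range over the levels up to $\max f$. Put $S_j=\{f\le t_j\}$, $a=\eps/(8L)$ and $D_j=S_j+2aB$. For a unit vector $u$, use the link
\[
\varphi_u(s)=\max_j\Bigl[t_0+(t_j-t_0)\min\bigl\{1,(s-h_{S_j}(u))_+/a\bigr\}\Bigr].
\]
Then $\varphi_u(u\cdot x)\le f(x)$ on $K$.

Fix an $a$-net of $K$ with $O(\eps^{-d})$ points. A \emph{task} is a pair $(x',j)$, with $x'$ in the net and $\dist(x',D_j)\ge a$. A direction $u$ \emph{serves} it if $u\cdot x'\ge h_{D_j}(u)$. It suffices to serve every task. Indeed, suppose that $t_{j+1}\le f(x)<t_{j+1}+\eps/2$. Then $\dist(x,S_j)\ge4a$, so a nearest net point forms a task with $j$. A direction serving it satisfies $u\cdot x\ge h_{S_j}(u)+a$, and hence $\varphi_u(u\cdot x)\ge t_j>f(x)-\eps$. Points with $f(x)<t_0+\eps/2$ are handled by any probe.

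We draw directions in two ways. The first is uniform on $\Sph$. For the second, draw $z$ uniformly in $K+B$, and take a direction that strictly separates $z$ from the largest $D_k$ not containing $z$. If no such $D_k$ exists, take any direction.

Fix a task. Let $p$ be the projection of $x'$ onto $D_j$, and write $x'-p=r\nu$, with $|\nu|=1$ and $r\ge a$. Define
\[
A=\{y\in\nu^\perp:p+y\in\conv(D_j\cup\{x'\})\}.
\]
Since $D_j$ contains a ball of radius $2a$ tangent at $p$, the set $A$ contains the disc of radius $2ar/(r+2a)\ge2a/3$ about $0$. Its polar in $\nu^\perp$ therefore satisfies $aA^\circ\subset\frac32B$.

Every segment from $x'$ to $D_j$ meets $p+A$. So the direction of $\nu+w$ serves the task for each $w\in aA^\circ$, and the first method succeeds with probability at least $ca^{d-1}|A^\circ|$.

The interior of the cone with base $p+A$ and apex $x'$ lies in $\conv(D_j\cup\{x'\})\setminus D_j$. For $z$ in this cone, the second method gives $u\cdot z>h_{D_j}(u)$, which forces $u\cdot x'>h_{D_j}(u)$. This method succeeds with probability at least $ca|A|$.

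Mahler's inequality \cite{mahler} states that $|A||A^\circ|\ge c$ for every convex body in $\R^{d-1}$ with $0$ in its interior. Hence one of the two probabilities is at least $c\,\eps^{d/2}$. There are $O(\eps^{-d-1})$ tasks, so $C\eps^{-d/2}\log(1/\eps)$ independent draws of each kind serve all of them with positive probability.

\smallskip\noindent\emph{Lower bound.}
We build sublevel sets with many slowly rotating facets. Put $s=T\eps$, with $T\ge4$ a large constant, and $\eta=\frac1{10}s^{(d-2)/(2d-2)}$. Choose $J\ge c\,\eta^{1-d}$ unit vectors $u_j$ at mutual distance at least $10\eta$.

For each $j$, follow a path through a grid in the cap $\{|v-u_j|\le\eta\}$. This gives unit vectors $v_{j1},\dots,v_{jM}$ with consecutive distances at most $s/(20\eta)$, such that all the $v_{jk}$ are at mutual distance at least $cs/\eta$. Since $(\eta^2/s)^{d-1}$ is comparable to $1/s$, we can take $c/s\le M\le1/s$. The constants here do not depend on $T$. Set
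\[
z_{jk}=(1+ks-\eta^2)u_j,\qquad S_k=\{x\in(1+ks)B:\ v_{jk}\cdot(x-z_{jk})\le0\text{ for all }j\}.
\]

Suppose that $z_{jk}+w\in(1+ks)B$ and that $v\cdot w\ge0$ for some $v$ with $|v-u_j|\le\eta$. Expanding $|z_{jk}+w|^2$ gives $|w|^2\le4\eta^2+4\eta|w|$, so $|w|\le5\eta$. This has two consequences.

First, the $j$-th constraint removes only points within $5\eta$ of $z_{jk}$. The disc of radius $\eta/5$ about $z_{jk}$ orthogonal to $v_{jk}$ lies in $(1+ks)B$ by the same expansion, and hence lies in $S_k$.

Second, every $x\in S_k$ satisfies
\[
v_{j,k+1}\cdot(x-z_{jk})\le5\eta|v_{j,k+1}-v_{jk}|\le s/4.
\]
Since $z_{j,k+1}=z_{jk}+su_j$ and $v_{j,k+1}\cdot u_j\ge3/4$, it follows that $S_k+(s/2)B\subset S_{k+1}$.

Consequently $f(x)=\min_k(ks+2\dist(x,S_k))$ is quasiconvex and $2$-Lipschitz. It is at most $ks$ on $S_k$, and equals $ks+4\eps$ at $x_{jk}=z_{jk}+2\eps v_{jk}$. By Lemma~\ref{lem:active}, a probe $u$ that is active at $x_{jk}$ separates this point from the disc about $z_{jk}$. Thus $|u-v_{jk}|\le C\eps/\eta$. For large $T$, different pairs $(j,k)$ need different probes, and $JM\ge c\,\eps^{-d/2}$. \qed

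\section{Approximation of gradients}\label{sec:grad}

\subsection{Proof of Theorem~\ref{thm:grad}}

Mollifying $f$ can destroy quasiconvexity. We mollify the gauges of its sublevel sets instead.

\smallskip\noindent\emph{Step 1: reduction.}
As $\eta\downarrow0$, the functions $\max\{f,\min f+\eta\}$ converge to $f$ uniformly and in $W^{1,p}$. After translating and subtracting a constant, we may thus assume that $f\ge0$ and that $f=0$ on a ball $rB\subset K$. The dilates $f(\theta\,\cdot)$ converge to $f$ in the same sense as $\theta\uparrow1$. So we may also assume that $f$ is nonnegative, Lipschitz and quasiconvex on $K'=K/\theta$. Fix $\theta'\in(\theta,1)$.

For $t\ge0$, let $\gamma_t$ be the gauge of $\{y\in K':f(y)\le t\}$. It is convex, positively homogeneous, $(1/r)$-Lipschitz, and nonincreasing in $t$. For $y\in\theta'K'$, the Lipschitz bound along the ray through $y$ gives
\begin{equation}\label{eq:speed}
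\gamma_t(y)-\gamma_{t'}(y)\ge c(t'-t)\qquad\text{if }t<t'\text{ and }\gamma_{t'}(y)>\theta'.
\end{equation}

\smallskip\noindent\emph{Step 2: a convex transformable approximation.}
Let $h>0$ be small. Let $\xi$ have a fixed smooth density supported in $[1,2]$. Let $O$ be an independent random rotation with a smooth density on $SO(d)$ and $\|O-I\|\le h$. Define
\[
\Gamma(t,x)=\E\,\gamma_{t+h\xi}(Ox)+h^2|x|,\qquad F_h(x)=\min\{t\ge0:\Gamma(t,x)\le1\}.
\]
The function $\Gamma$ is smooth for $t>-h$ and $x\ne0$, and it is convex and positively homogeneous in $x$.

Let $x\in K$. If $t\ge f(x)+Ch$, then $\gamma_{t+h\xi}(Ox)\le1/(1+h)$. If $0\le t<f(x)-Ch$, then $\gamma_{t+h\xi}(Ox)>1$. Hence $|F_h-f|\le Ch$ on $K$.

If $\Gamma(t,x)=1$, then the bounded variable $\gamma_{t+h\xi}(Ox)$ exceeds $\theta'$ with probability at least $c$. By \eqref{eq:speed}, $\partial_t\Gamma\le-c$ there. The implicit function theorem shows that, on the compact set $\Omega=\{x\in K:\Gamma(0,x)\ge1\}$, the function $F_h$ is the restriction of a smooth function with gradient $-\nabla_x\Gamma/\partial_t\Gamma$. Elsewhere $F_h=0$. Since $x\cdot\nabla_x\Gamma=\Gamma=1$, we have almost everywhere, uniformly in $h$,
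\begin{equation}\label{eq:gradbound}
|\nabla F_h|\le C,\qquad|\nabla F_h|\le C\,x\cdot\nabla F_h.
\end{equation}

On $\Omega$, a nonzero vector $v\perp\nabla F_h$ is not parallel to $x$. Because of the term $h^2|x|$,
\[
D^2F_h[v,v]=\frac{D_x^2\Gamma[v,v]}{-\partial_t\Gamma}>0.
\]
By compactness, $D^2F_h+\lambda\nabla F_h\nabla F_h^\top\succeq0$ on $\Omega$ for some $\lambda>0$. On any segment in $K$, the function $e^{\lambda F_h}\ge1$ equals $1$ on a possibly empty interval and is convex on each remaining piece. Thus $g=e^{\lambda F_h}$ is convex on $K$.

\smallskip\noindent\emph{Step 3: convergence of gradients.}
Let $x$ be an interior point of $K$ at which $f$ is differentiable, with $q=\nabla f(x)\ne0$. Then $f(x)>0$, and quasiconvexity gives $q\cdot x\ge r|q|>0$. Differentiability implies
\[
\gamma_t(y)=1+\frac{q\cdot(y-x)-(t-f(x))}{q\cdot x}+o\bigl(|y-x|+|t-f(x)|\bigr).
\]
On the ball $x+hB$, the convex function $\Gamma(F_h(x),\cdot)$ is therefore within $o(h)$ of an affine function with gradient $q/(q\cdot x)$. So $\nabla_x\Gamma(F_h(x),x)\to q/(q\cdot x)$. Differentiating the density of $\xi$ and using the same expansion gives $\partial_t\Gamma(F_h(x),x)\to-1/(q\cdot x)$. Hence $\nabla F_h(x)\to q$.

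It remains to treat $Z=\{\nabla f=0\}$. Uniform convergence and \eqref{eq:gradbound} imply that $\nabla F_h\to\nabla f$ weakly-$*$ in $L^\infty$. Therefore
\[
\int_Z|\nabla F_h|\le C\int_Zx\cdot\nabla F_h\longrightarrow0.
\]
The gradients are uniformly bounded, so they converge in $L^p(K)$ for every $p<\infty$.

\smallskip\noindent\emph{Step 4: a shallow network.}
Fix $h$, and write $F_h=\lambda^{-1}\log g$. Take supporting affine functions $\ell_i$ of $g$ at a fine net of interior points, and let $G=\sum_ie^{\mu\ell_i}$ with $\mu$ large. The convex functions $\mu^{-1}\log G$ have uniformly bounded gradients and can be made to converge uniformly to $g$. Their gradients then converge almost everywhere.

Thus $F_h$ is approximated, uniformly and in $W^{1,p}$, by $\varphi\circ G$, where $\varphi(s)=\lambda^{-1}\log(\mu^{-1}\log s)$ is smooth and increasing near $G(K)$. Finally, replace $\varphi$ and each exponential by piecewise linear interpolants on fine grids. The compositions converge in $W^{1,\infty}(K)$. Each interpolated exponential is a constant plus a nonnegative combination of ReLUs, so the result is a shallow IctNN. \qed

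\begin{remark}
No rate in Theorem~\ref{thm:grad} can hold uniformly over $\Q(L)$. Take $f(x)=v(x_1)$, where $v'$ alternates between $0$ and $L$ on very short intervals of equal length. A ReLU network of a given size has boundedly many pieces on each line, so its gradient error stays bounded below. Theorem~\ref{thm:dir} shows that this obstruction concerns the length of the gradient, not its direction.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:dir}}

Fix a unit vector $e$ and a chord of $K$ parallel to $e$. Let $m$ be the minimum of $f$ on the chord, and suppose that $\partial_ef(x)>0>\partial_eG(x)$ at a point $x$ of it. By quasiconvexity, $f\ge f(x)$ after $x$ and $G\ge G(x)$ before $x$. The latter implies $f\ge f(x)-2\eps$ before $x$. Hence $f(x)\le m+2\eps$, and the same holds when both signs are reversed.

The function $\min\{f,m+2\eps\}$ is quasiconvex on the chord, so its total variation is at most $4\eps$. Integrating over parallel chords gives
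\[
\int_K|\partial_ef|\,\mathbf 1_{\{\partial_ef\,\partial_eG<0\}}\,dx\le4\eps\,\mathcal H^{d-1}(K|e^\perp),
\]
where $K|e^\perp$ is the orthogonal projection of $K$.

Now let $e$ be uniform on $\Sph$, and put $c_d=\E|e_1|$. Where $\nabla G\ne0$, rotational symmetry gives
\[
2\,\E\bigl[|\partial_ef|\,\mathbf 1_{\{\partial_ef\,\partial_eG<0\}}\bigr]=c_d\bigl(|\nabla f|-\nabla f\cdot\nu_G\bigr)=\frac{c_d}2|\nabla f|\,|\nu_f-\nu_G|^2.
\]
Cauchy's formula gives $\E\,\mathcal H^{d-1}(K|e^\perp)=\frac{c_d}{2}\mathcal H^{d-1}(\partial K)$, and the theorem follows. \qed

\smallskip
In particular, with $m$ parameters, the latent function in Theorem~\ref{thm:size} approximates the gradient direction at rate $m^{-1/(d+1)}$ in this weighted $L^2$ norm.

\section{Conclusion}

One convex latent function suffices to approximate every Lipschitz quasiconvex function together with its gradient. For function values, it achieves the best size available at any fixed depth, up to a logarithm. Its cost lies in conditioning. The worst-case condition number grows like a power of a factorial, with exponent $(d-1)/(d+1)$, and a fixed number $N$ of branches divides its logarithm by $N$. For smooth targets without critical points, the exponential rate is determined exactly by the variation of the gradient along segments in the level sets.

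Some gaps remain. The two bounds in Theorem~\ref{thm:lip} have the same leading term only when $N=\eps^{-o(1)}$. For larger $N$, Proposition~\ref{prop:many} gives a lower bound of order $n$ on the logarithm of the condition number, against an upper bound of order $n\log n$. Theorems~\ref{thm:size} and~\ref{thm:probe} each leave a logarithmic factor open, and we do not know the exact analogue of Theorem~\ref{thm:smooth} for $N\ge2$.

\end{document}
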